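\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\A}{\mathbf A}
\newcommand{\X}{\mathbf X}
\newcommand{\dd}{{\mathrm d}}
\newcommand{\RC}[1]{\ensuremath{(\mathrm R_{#1})}}
\newcommand{\LC}[1]{\ensuremath{(\mathrm L_{#1})}}

\title{Linear-Quadratic Stochastic Differential Games on\\ Partially Disclosed Random Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng, Fouque \& Ichiba \cite{FFI2} solved linear-quadratic stochastic differential games on random directed chains and trees for players who know only the law of the links. On the one-sided chain they found that a player's variance stays bounded in time. We ask how much the players can be told about the links before this stability is lost. Each site emits a public signal about its own links. The signals have an arbitrary law and are i.i.d.\ across sites, and we study the infinite-horizon limit of the open-loop Nash equilibrium. On the one-sided chain, the variance given the signals is bounded if and only if the reciprocal of the posterior probability of a link has a finite moment of order $4/3$. On the two-sided chain, with posterior weights $r$ and $\ell$, the criterion is $\bE[r^{-4/3}]<\infty$ and $\bE[(\ell/r)^{4/3}]<1$, up to reflection. On a tree with at least two potential children per player, the critical order is $1/4$. We also characterize every sublinear power bound on the variance and the boundedness of every unconditional moment of order at least two.
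\end{abstract}

\section{Introduction}
The long-time behavior of a stochastic differential game depends strongly on the network through which the players interact. This paper concerns the games on random directed networks of Feng, Fouque \& Ichiba \cite{FFI2}, and the effect of the players' knowledge of the network on that behavior.

In these games every player controls the drift of a noisy state. She pays for her effort and for her distance to the players she is linked to. The links are random and frozen in time. The costs do not change when all states are shifted by the same amount, so no player is pulled toward a fixed level. A state can have bounded variance only if the equilibrium averages the noises of sufficiently many players.

For dense networks, such averaging is described by the mean field games of Lasry \& Lions \cite{LL}. Carmona, Fouque \& Sun \cite{CFS} solved a linear-quadratic game on the complete graph, and Delarue \cite{Del} treated a game on an Erd\H{o}s--R\'enyi graph.

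For sparse networks, Feng, Fouque \& Ichiba \cite{FFI1} discovered that the equilibrium on the directed chain is governed by a Catalan Markov chain and has bounded variance. In \cite{FFI2} they kept each link with probability $p_1>0$ and obtained the limiting variance $1/\sqrt{2p_1}$. The controls in \cite{FFI2} do not depend on the links, so the randomness is averaged out of the costs and the equilibrium is shift invariant. Lacker \& Soret \cite{LS} computed Markovian equilibria on transitive graphs. For inhomogeneous sparse graphs, Neuman \& Tuschmann \cite{NT} and Cirant \& Redaelli \cite{CR} proved that distant players have little influence, under contraction and monotonicity assumptions respectively. To our knowledge, the long-time variance has not been determined when strategies may depend on the realized network.

Our objective is to determine it when every site sends a public signal about its links, independently and with the same law at all sites. No assumption is made on that law, so the model ranges from the game of \cite{FFI2} to full disclosure. As in \cite{FFI2}, we let the horizon tend to infinity first. Write $r$ for the posterior probability that a player has a link, and $V(t)$ for the variance of her state given the signals. For the one-sided chain and for the $M$-ary tree with $M\ge2$, we prove the following necessary and sufficient conditions.
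\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & one-sided chain & tree\\ \hline
$V(t)$ bounded a.s. & $\bE[r^{-4/3}]<\infty$ & $\bE[r^{-1/4}]<\infty$\\
$V(t)=O(t^\gamma)$ a.s., $0\le\gamma<1$ & $\bE[r^{-4/(3+\gamma)}]<\infty$ & $\bE[r^{-(1-\gamma)/4}]<\infty$\\
$\bE[V(t)^m]$ bounded, $m\ge1$ & $\bE[r^{-1-m/2}]<\infty$ & $\bE[r^{-m/2}]<\infty$
\end{tabular}
\end{center}
The chain results are special cases of our main theorems, which treat the two-sided chain. There a phase transition occurs even under full disclosure, when the links in one direction are all present. Information can also help: when all link probabilities lie in $(0,1)$ and the two directions have equal expected weight, the uninformed equilibrium has unbounded variance, and a suitable arbitrarily weak signal makes it bounded.

The proofs represent the equilibrium through a random walk in a random environment, observed along a stable subordinator. Moments of the ratio of the jump rates are known to govern such walks since Solomon \cite{Sol} and Kesten, Kozlov \& Spitzer \cite{KKS}, where the critical orders are $1$ for positive speed and $2$ for Gaussian fluctuations. We use standard tools of that theory, namely valleys, ladder times and exponential tilting. The derivative $V'(t)$ is a sum of squared transition probabilities. For trap models without subordination, this participation ratio was studied by Bertin \& Bouchaud \cite{BB} and Monthus \cite{Mon}. The idea that a few very influential agents prevent shocks from averaging out appears, for static networks, in Acemoglu, Carvalho, Ozdaglar \& Tahbaz-Salehi \cite{ACOT}. Most of the work here lies in the necessity of the conditions, which we prove without ellipticity or tail regularity and including the critical cases.

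In Section \ref{sec:chain} we define the chain game with signals, construct its equilibrium and derive the basic variance estimates. Section \ref{sec:var} contains the main theorems for chains and their special cases. Section \ref{sec:tree} treats the tree. Section \ref{sec:concl} concludes, and the remaining proofs are collected in Appendix \ref{app}.

\section{Random Directed Chain Game with Public Signals}\label{sec:chain}
\subsection{Setup and Assumptions}
Player $i\in\mathbb Z$ is linked to $i+1$ when $R_i=1$ and to $i-1$ when $L_i=1$. Here $R_i$ and $L_i$ are independent Bernoulli variables with means $p_1$ and $q_1$. Site $i$ also carries a signal $S_i$ with values in some measurable space. We assume only that the triples $(R_i,L_i,S_i)$, $i\in\mathbb Z$, are i.i.d. All signals are announced to all players at time $0$.

The states follow
\[
\dd X^i_t=\alpha^i_t\,\dd t+\dd W^i_t,\qquad X^i_0=0,\qquad 0\le t\le T,
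\]
where the $W^i$ are independent standard Brownian motions, independent of the links and signals. Controls may depend on the signals and on the past of all the Brownian motions. We write $\bP,\bE$ for the law of the links and signals, and $\mathbb E$ for expectation over the Brownian motions with the signals fixed. A profile of controls is admissible if $\sup_i\mathbb E\int_0^T|\alpha_t^i|^2\dd t<\infty$.

Fix $p\in[0,1]$ and $c\ge0$. As in \cite{FFI2}, the penalty of player $i$ is
\[
pR_i(x^{i+1}-x^i)^2+(1-p)L_i(x^{i-1}-x^i)^2 .
\]
The case $p=1$ is the one-sided chain. We normalize the diffusion and running cost coefficients to $1$. Given the signals, player $i$ minimizes
\begin{equation}\label{eq:cost}
J^i(\boldsymbol\alpha)=\frac12\,\mathbb E\Big[\int_0^T\Big((\alpha^i_t)^2+\sum_jw_{ij}(X^j_t-X^i_t)^2\Big)\dd t+c\sum_jw_{ij}(X^j_T-X^i_T)^2\Big],
\end{equation}
where
\[
w_{i,i+1}=r_i:=p\,\bP(R_i=1\mid S_i),\qquad w_{i,i-1}=\ell_i:=(1-p)\,\bP(L_i=1\mid S_i),
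\]
and the other weights vanish. The pairs $(r_i,\ell_i)$ are i.i.d.\ with $r_i+\ell_i\le1$, and $(r,\ell)$ denotes a generic pair. Constant signals give the games of \cite{FFI2}, and $S_i=(R_i,L_i)$ is full disclosure.

The notation $f\lesssim g$ means $f\le Cg$ with a non-random constant $C$. Constants implied by $O(\cdot)$ may depend on the signals.

\subsection{Open-Loop Nash Equilibrium}
The rest of this section applies to any countable set of players and any weights $w_{ij}\ge0$ with $w_{ii}=0$ and $\sum_jw_{ij}\le1$. Define
\[
(\A x)^i=\sum_jw_{ij}(x^i-x^j).
\]
Then $\mathbf B=I-\A$ is a stochastic matrix. We work in the Banach algebra of matrices with the norm $\|\Phi\|=\sup_i\sum_j|\Phi_{ij}|$, in which the series
\[
\sqrt{\A}=\sum_{k\ge0}\binom{1/2}{k}(-\mathbf B)^k
\]
converges absolutely. The next proposition is an operator version of the generating function computation in \cite{FFI1,FFI2}.

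\begin{prop}\label{prop:nash}
The game \eqref{eq:cost} has a unique admissible open-loop Nash equilibrium. It is $\hat{\boldsymbol\alpha}_t=-\Phi_t\X_t$, where
\begin{equation}\label{eq:ric}
\dot\Phi_t=\Phi_t^2-\A,\qquad\Phi_T=c\A .
\end{equation}
For $T-t\ge1$ we have $\|\Phi_t-\sqrt{\A}\|\le C/(T-t)$, with $C$ depending only on $c$.
\end{prop}
\begin{proof}
See Appendix \ref{app:nash}.
\end{proof}

\subsection{Stationary Solution and Catalan Markov Chain in a Random Environment}
By Proposition \ref{prop:nash} and Gronwall's lemma, as $T\to\infty$ the equilibrium states converge in $L^2$, uniformly over players and bounded time intervals, to the solution of
\begin{equation}\label{eq:stat}
\dd\X_t=\mathbf Q\X_t\,\dd t+\dd\mathbf W_t,\qquad\X_0=0,\qquad\mathbf Q=-\sqrt{\A}.
\end{equation}
All results below concern \eqref{eq:stat}. When $\mathbf B$ is the shift, $\mathbf Q$ is the Catalan generator of \cite{FFI1}.

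Fix a player $0$ and put $u_j(s)=(e^{s\mathbf Q})_{0j}$. Given the signals, $X_t^0=\sum_j\int_0^tu_j(t-s)\,\dd W^j_s$ is a centered Gaussian variable with variance
\[
V(t)=\sum_jV_j(t),\qquad V_j(t)=\int_0^tu_j(s)^2\,\dd s .
\]
Let $Z$ be the continuous-time walk with jump rates $w_{ij}$ started at $0$, with law $\sP$ and expectation $\sE$. Bochner's subordination formula \cite{Boc} reads
\begin{equation}\label{eq:sub}
u_j(s)=\int_0^\infty\eta_s(y)\,\sP(Z_y=j)\,\dd y,\qquad\eta_s(y)=\frac{s}{2\sqrt\pi}\,y^{-3/2}e^{-s^2/(4y)}.
\end{equation}
It follows by expanding $e^{-s\sqrt{1-x}}=\int_0^\infty\eta_s(y)e^{-y(1-x)}\dd y$ in powers of $x$ and substituting $\mathbf B$. The function $\eta_s$ is the density of $s^2$ times a fixed positive random variable. In particular $\sum_ju_j(s)=1$ and $V(t)\le t$.

Let $H_j$ be the hitting time of $j$ and $h_j=\sP(H_j<\infty)$. For a set $I$, let $\zeta_I$ be its exit time, and let $g_I(j)$ be the expected time spent at $j$ before $\zeta_I$ by the walk started at $j$. Let $\tau_j$ be the expected total time spent at $j$ by the walk started at $j$. For $j\in I$ we have $1\le g_I(j)\le\tau_j$.

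\begin{lemma}\label{lem:basic}
\emph{(a)} If $\tau_j<\infty$, then
\[
u_j(s)\lesssim\tau_j\,s\,\sE\big[(s^2+H_j)^{-3/2}\big]\qquad\text{and}\qquad V_j(t)\lesssim h_j^2\min(t,\tau_j^{1/2}).
\]
\emph{(b)} Let $0,j\in I$ with $g_I(j)<\infty$ and $h=\sP(H_j<\zeta_I)>0$. If $\sP(\zeta_I>t^2\mid H_j<\zeta_I)\le1/4$, then
\[
V_j(t)\gtrsim h^2g_I(j)^2\,t^{-3}.
\]
\emph{(c)} If $Z$ enters with positive probability a finite set that it cannot leave, then $\liminf_{t\to\infty}V(t)/t>0$.
\end{lemma}
\begin{proof}
(a) We have
\begin{equation}\label{eq:eta}
\eta_s(y)\lesssim s\,(s^2+y)^{-3/2},
\end{equation}
and the right side decreases in $y$. The strong Markov property at $H_j$ gives the first bound. Since also $u_j(s)\le h_j$, we get $u_j(s)\lesssim h_j\min(1,\tau_j/s^2)$, which gives the second.

(b) Given $H_j<\zeta_I$, the time spent at $j$ before $\zeta_I$ is exponential with mean $g_I(j)$. So with conditional probability at least $e^{-1}-1/4>0$, this time exceeds $g_I(j)$ and $\zeta_I\le t^2$. Hence $\int_0^{t^2}\sP(Z_y=j)\,\dd y\gtrsim h\,g_I(j)$. For $y\le t^2$,
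\[
\int_0^t\eta_s(y)\,\dd s=\frac{1-e^{-t^2/(4y)}}{\sqrt{\pi y}}\gtrsim\frac1t .
\]
Thus $\int_0^tu_j(s)\,\dd s\gtrsim h\,g_I(j)/t$, and the Cauchy--Schwarz inequality gives the claim.

(c) By \eqref{eq:sub}, the sum of $u_j(s)$ over that finite set has a positive limit as $s\to\infty$. Hence $\liminf_{s\to\infty}\sum_ju_j(s)^2>0$.
\end{proof}

\section{Long-Time Variance of the Chain Game}\label{sec:var}
We return to the chain. For $a>0$, consider the conditions
\begin{align*}
\RC{a}&:\quad\bE[r^{-a}]<\infty\quad\text{and}\quad\bE[(\ell/r)^a]<1,\\
\LC{a}&:\quad\bE[\ell^{-a}]<\infty\quad\text{and}\quad\bE[(r/\ell)^a]<1 .
\end{align*}
Each becomes weaker as $a$ decreases, and the reflection $i\mapsto-i$ exchanges them. We call the signals \emph{balanced} if $r=\ell$ almost surely.

\subsection{Variance Given the Signals}

\begin{theorem}\label{thm:as}
Assume that the signals are not balanced. Let $0\le\gamma<1$ and $a=4/(3+\gamma)$. If \RC{a} or \LC{a} holds, then $V(t)=O(t^\gamma)$ as $t\to\infty$, almost surely. Otherwise $\limsup_{t\to\infty}V(t)/t^\gamma=\infty$ almost surely.

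In particular, $V(\infty)<\infty$ almost surely if \RC{4/3} or \LC{4/3} holds, and $V(\infty)=\infty$ almost surely if neither holds.
\end{theorem}

We use two elementary facts. The first follows from the ergodic theorem and the inequality $\sum\xi_j^d\le(\sum\xi_j^a)^{d/a}$ for $d\ge a$. The second follows from the Borel--Cantelli lemma.
\begin{itemize}
\item[(F1)] If $(\xi_j)$ is stationary and nonnegative with $\bE[\xi_0^a]<\infty$, then for each $d>0$ we have $\sum_{|j|\le n}\xi_j^d=O(n^{\max(1,d/a)})$ a.s.
\item[(F2)] If the $\xi_n\ge0$ are i.i.d.\ and $\xi_n=O(n^{1/a})$ with positive probability, then $\bE[\xi_1^a]<\infty$.
\end{itemize}

Suppose that $r>0$ a.s. Put $\rho_j=\ell_j/r_j\le1/r_j$ and
\[
\Pi_{j,k}=\rho_{j+1}\cdots\rho_{j+k},\qquad\Pi^-_{j,k}=(\rho_{j-1}\cdots\rho_{j-k})^{-1}\in(0,\infty],
\]
with empty products equal to $1$. The reciprocal of $g_I(j)$ is the rate of those jumps from $j$ after which the walk leaves $I$ before returning to $j$. The gambler's ruin formula therefore gives
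\begin{equation}\label{eq:ruin}
\frac1{g_{[j-k',\,j+k]}(j)}=\frac{r_j}{\sum_{i=0}^{k}\Pi_{j,i}}+\frac{\ell_j}{\sum_{i=0}^{k'}\Pi^-_{j,i}} .
\end{equation}
Now assume in addition that $\bE[\rho^b]<1$ for some $b>0$. Then $\sum_i\Pi_{j,i}<\infty$ and $\sum_i\Pi^-_{j,i}=\infty$ a.s., so $Z$ tends to $+\infty$. For $j<n$, \eqref{eq:ruin} yields
\begin{equation}\label{eq:tau}
\tau_{j,n}:=g_{(-\infty,n)}(j)=\frac1{r_j}\sum_{i=0}^{n-j-1}\Pi_{j,i},\qquad\tau_j=\frac1{r_j}\sum_{i=0}^\infty\Pi_{j,i}.
\end{equation}
Set $\tau^*_n=\max_{0\le j<n}\tau_{j,n}$.

\begin{lemma}\label{lem:mom}
Assume that $r>0$ a.s.\ and that $\bE[\rho^b]<1$ for some $b>0$. Let $a>0$.

\noindent\emph{(a)} If \RC{a} holds, then $\bE[\tau_0^a]<\infty$.

\noindent\emph{(b)} If $\tau_n^*=O(n^{1/a})$ with positive probability, then \RC{a} holds.
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:tau} and independence, using Minkowski's inequality if $a\ge1$ and subadditivity of $x^a$ if $a<1$.

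For (b), we have $\tau^*_{n+1}\ge1/r_n$, so (F2) gives $\bE[\rho^a]\le\bE[r^{-a}]<\infty$. Define $\nu_0=0$ and
\[
\nu_{k+1}=\nu_k+\min\{i\ge1:\Pi_{\nu_k,i}<1\},\qquad\mu_k=\max\{\Pi_{\nu_k,i}:0\le i<\nu_{k+1}-\nu_k\}.
\]
The pairs $(\nu_{k+1}-\nu_k,\mu_k)$ are i.i.d. Since $\bP(\nu_1>n)\le\bE[\rho^b]^n$, we have $\nu_k=O(k)$ a.s. By \eqref{eq:tau}, $\mu_k\le\tau^*_{\nu_{k+1}}$, so (F2) gives $\bE[\mu_0^a]<\infty$.

Suppose that $\bE[\rho^a]\ge1$. Then $\Pi^a_{0,n\wedge\nu_1}$ is a submartingale dominated by $\mu_0^a$, and hence $\bE[\Pi^a_{0,\nu_1}]\ge1$. This contradicts $\Pi_{0,\nu_1}<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:as}]
\emph{Step 1: sufficiency.} By reflection we may assume \RC{a}. The walk jumps at rate at most $1$, so $\sP(H_j\le|j|/2)$ decays exponentially in $|j|$, uniformly in the signals. Lemma \ref{lem:basic}(a) then gives
\begin{equation}\label{eq:upper}
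u_j(s)\lesssim\tau_j\,s\,(s^2+|j|)^{-3/2},\qquad s\ge1 .
\end{equation}
By Lemma \ref{lem:mom}(a) and (F1), $\sum_{|j|\le n}\tau_j^2=O(n^{2/a})$. Since $2/a<3$, summing over dyadic ranges of $|j|/s^2$ gives
\[
\sum_ju_j(s)^2=O(s^{4/a-4})=O(s^{\gamma-1}).
\]
This proves the claim for $\gamma>0$. For $\gamma=0$, integrating the square of \eqref{eq:upper} gives
\[
V(\infty)\lesssim1+\sum_j\tau_j^2(1+|j|)^{-3/2}.
\]
This series converges a.s., because $\sum_j\bE\min\{1,\tau_j^2(1+|j|)^{-3/2}\}\lesssim\bE[\tau_0^{4/3}]<\infty$.

\medskip
For necessity, suppose that the event $\Omega_\gamma=\{V(t)=O(t^\gamma)\}$ has positive probability, and put $\theta=1/a=(3+\gamma)/4<1$. If both $\bP(r=0)$ and $\bP(\ell=0)$ were positive, $Z$ would a.s.\ be confined to a finite interval, which Lemma \ref{lem:basic}(c) excludes. By reflection we may therefore assume that $r>0$ a.s.

\medskip
\emph{Step 2: occupation times grow at most polynomially.} Given the signals, let $I_1=\{0\}$. Obtain $I_{n+1}$ by adding to $I_n$ the more likely of its two exit points, with ties broken to the right. Then $I_n$ is an interval of $n$ sites, and each of them is visited before $\zeta_{I_n}$ with probability at least $1/2$. Let $g_n=\max_{j\in I_n}g_{I_n}(j)$, which is finite because $r>0$. Since $\sE[\zeta_{I_n}]\le ng_n$, Lemma \ref{lem:basic}(b) applies with $t^2=8ng_n$ and gives
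\[
g_n^2\lesssim(ng_n)^{3/2}\,V\big(\sqrt{8ng_n}\big).
\]
On $\Omega_\gamma$ we obtain $g_n=O((ng_n)^\theta)$, that is,
\begin{equation}\label{eq:poly}
g_n=O\big(n^{\theta/(1-\theta)}\big).
\end{equation}

\emph{Step 3: $\bE[\rho^b]<1$ for some $b\ne0$.} Suppose instead that $\bE[\rho^b]\ge1$ for all $b\neq0$. Equality for some $b\ne0$ would give $\mathrm{Var}(\rho^{b/2})\le0$ and hence $\rho=1$ a.s., whereas the signals are not balanced. So $\bE[\rho^b]\in(1,\infty]$ for all $b\ne0$.

Fix $b>0$. There are $k_0\ge1$ and $x>1$ with $\bP(\Pi_{0,k_0}\ge x)\ge x^{-2b}$, since otherwise $\bE[\rho^b]^k=\bE[\Pi_{0,k}^b]\le2$ for all $k$. For $y\ge2$, concatenating $\lceil\log y/\log x\rceil$ such stretches gives a length $k\lesssim\log y$ with $\bP(\Pi_{0,k}\ge y)\gtrsim y^{-2b}$. The same argument for $1/\rho$ gives $k'\lesssim\log y$ with $\bP(\Pi^-_{0,k'}\ge y)\gtrsim y^{-2b}$. By \eqref{eq:ruin} and independence,
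\[
\bP\big(g_{[j-k',\,j+k]}(j)\ge y\big)\gtrsim y^{-4b}.
\]
Take $y=n^{1/(8b)}$. The interval $[0,n/3]$ contains $\gtrsim n/\log n$ disjoint windows $[j-k',j+k]$. The displayed events in these windows are independent and have probability $\gtrsim n^{-1/2}$. By the Borel--Cantelli lemma, a.s.\ at least one of them occurs for every large $n$. The same holds for $[-n/3,0]$. For $n\ge3$, $I_n$ contains one of these two intervals, so $g_n\ge n^{1/(8b)}$ for all large $n$. When $b$ is small, this contradicts \eqref{eq:poly}.

If the exponent $b$ so obtained is negative, then $\ell>0$ a.s., and we reflect the chain. We may thus assume the hypotheses of Lemma \ref{lem:mom}.

\medskip
\emph{Step 4: improving the exponent.} Let $\Sigma_n=\sum_{0\le j<n}\tau_{j,n}\ge n$. This is the expected time spent in $[0,n)$ before $H_n$. The total time that $Z$ spends at negative sites is finite, so $\sP(H_n>16\Sigma_n)\le1/4$ for all large $n$. Lemma \ref{lem:basic}(b), with $I=(-\infty,n)$ and $h=1$, gives $(\tau_n^*)^2\lesssim\Sigma_n^{3/2}V(4\Sigma_n^{1/2})$ for these $n$. Hence
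\begin{equation}\label{eq:boot}
\tau_n^*=O(\Sigma_n^\theta)\qquad\text{a.s.\ on }\Omega_\gamma .
\end{equation}
Since $\Sigma_n\le n\tau^*_n$, it follows that $\Sigma_n=O(n^{1/(1-\theta)})$ a.s.\ on $\Omega_\gamma$.

Suppose that $\Sigma_n=O(n^\beta)$ a.s.\ on $\Omega_\gamma$ for some $\beta\ge1$. Then \eqref{eq:boot} and Lemma \ref{lem:mom}(b) give \RC{1/(\beta\theta)}. In turn, Lemma \ref{lem:mom}(a) and (F1) give
\[
\Sigma_n\le\sum_{0\le j<n}\tau_j=O\big(n^{\max(1,\beta\theta)}\big)\qquad\text{a.s.}
\]
So $\beta$ can be replaced by $\max(1,\beta\theta)$. After finitely many repetitions we reach $\beta=1$. One more application of \eqref{eq:boot} and Lemma \ref{lem:mom}(b) gives \RC{1/\theta}, which is \RC{a}.
\end{proof}

\begin{remark}
For signals that are not balanced, let $\kappa$ be the supremum of all $a$ for which \RC{a} or \LC{a} holds, with $\kappa=0$ if there is none. By Theorem \ref{thm:as}, almost surely
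\begin{equation}\label{eq:exp}
\limsup_{t\to\infty}\frac{\log V(t)}{\log t}=
\begin{cases}1,&\kappa\le1,\\ 4/\kappa-3,&1<\kappa<4/3,\\ 0,&\kappa\ge4/3.\end{cases}
\end{equation}
\end{remark}

The balanced case has a different growth exponent. The following result completes the classification, and shows that the criterion for $V(\infty)<\infty$ in Theorem \ref{thm:as} holds for all signals.

\begin{prop}\label{prop:bal}
Assume that the signals are balanced. Then $V(\infty)=\infty$ a.s. For $0<\gamma<1$, we have $V(t)=O(t^\gamma)$ a.s.\ if $\bE[r^{-2/(1+\gamma)}]<\infty$, and $\limsup_{t\to\infty}V(t)/t^\gamma=\infty$ a.s.\ otherwise.
\end{prop}
\begin{proof}
See Appendix \ref{app:bal}.
\end{proof}

\subsection{Unconditional Moments}
Before the signals are drawn, $X_t^0$ is a mixture of Gaussian variables, and $\bE\,\mathbb E|X_t^0|^{2m}$ is a constant multiple of $\bE[V(t)^m]$.

\begin{theorem}\label{thm:mom}
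For any law of the signals and any real $m\ge1$, we have $\sup_{t\ge0}\bE\,\mathbb E|X^0_t|^{2m}<\infty$ if and only if \RC{1+m/2} or \LC{1+m/2} holds. In particular, the critical order for the unconditional variance is $3/2$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:mom}.
\end{proof}

Thus for $4/3<\kappa<3/2$ the state $X_t^0$ converges in law as $t\to\infty$, but the limit has infinite variance.

\subsection{Special Cases: One-sided Chain, Full Disclosure and Weak Signals}
On the one-sided chain $\ell=0$, so \RC{a} reduces to $\bE[r^{-a}]<\infty$ and \LC{a} fails. This gives the chain column of the table in the introduction. Every law on $[0,1]$ with mean $p_1$ is the law of $r$ for some signal: draw $S_i$ from that law, and then let $R_i=1$ with probability $S_i$. Hence all the regimes occur.

On the two-sided chain, full disclosure with $p_1,q_1<1$ makes $V(t)$ grow linearly, by Lemma \ref{lem:basic}(c). When only the links in one direction are random, there are three thresholds.

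\begin{cor}\label{cor:full}
Let $p_1=1$ and $p,q_1\in(0,1)$, and put $\lambda=p/(1-p)$. Without disclosure, the variance is bounded if and only if $\lambda\ne q_1$. Under full disclosure:
\begin{itemize}
\item[(i)] $V(\infty)<\infty$ a.s.\ if and only if $\lambda>q_1^{3/4}$;
\item[(ii)] $\bE[V(\infty)]<\infty$ if and only if $\lambda>q_1^{2/3}$;
\item[(iii)] the exponent \eqref{eq:exp} equals $1$ for $\lambda\le q_1$, and $4\log\lambda/\log q_1-3$ for $q_1<\lambda\le q_1^{3/4}$.
\end{itemize}
\end{cor}
\begin{proof}
Without disclosure, $r$ and $\ell$ are positive constants with $\ell/r=q_1/\lambda$. Under full disclosure, $r_i=p$ and $\rho_i=L_i/\lambda$. Then \LC{a} fails, and \RC{a} reads $\lambda>q_1^{1/a}$. Apply Theorems \ref{thm:as} and \ref{thm:mom} and Proposition \ref{prop:bal}.
\end{proof}

Information can also create stability.

\begin{cor}\label{cor:weak}
Let $p,p_1,q_1\in(0,1)$ satisfy $pp_1=(1-p)q_1$. Then $V(\infty)=\infty$ a.s., both without disclosure and under full disclosure. However, for every $m\ge1$ and $\varepsilon>0$ there are signals $S_i\in\{-1,1\}$ with $|\bP(S_i=1\mid R_i,L_i)-1/2|\le\varepsilon$ for which $\sup_t\bE\,\mathbb E|X_t^0|^{2m}<\infty$.
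\end{cor}
\begin{proof}
The first assertion follows from Proposition \ref{prop:bal} and Lemma \ref{lem:basic}(c). For the second, let $a=1+m/2$ and, for small $\delta>0$, set
\[
\bP(S_i=\pm1\mid R_i,L_i)=\frac12\pm\frac\delta2\Big(a\,\frac{R_i-p_1}{1-p_1}+(a+1)\frac{L_i-q_1}{1-q_1}\Big).
\]
Then $S_i$ is a fair sign, $r_i=pp_1(1+a\delta S_i)$ and $\ell_i=pp_1(1+(a+1)\delta S_i)$. Hence $\log\rho_i=\delta S_i-(a+\frac12)\delta^2+O(\delta^3)$, and
\[
\bE[\rho^a]=1-\tfrac12a(a+1)\delta^2+O(\delta^3).
\]
So \RC{a} holds for small $\delta$, and Theorem \ref{thm:mom} applies.
\end{proof}

\section{Random Directed Tree Game with Public Signals}\label{sec:tree}
\subsection{Setup and Assumptions}
The players are now the vertices of the $M$-ary tree with root $0$, where $M\ge2$. Player $v$ is linked to each of her children independently with probability $p_1\in(0,1]$. Let $N_v$ be the set of her linked children. As in \cite{FFI2}, her penalty is
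\[
\Big(\frac1{|N_v|}\sum_{u\in N_v}x^u-x^v\Big)^2
\]
if $N_v\neq\emptyset$, and zero otherwise. Each vertex emits a public signal $S_v$, and the pairs $(N_v,S_v)$ are i.i.d.\ when the children are labelled $1,\dots,M$. For a child $u$ of $v$, define, with $0/0=0$,
\[
w_{vu}=\bE\Big[\frac{\mathbf 1_{\{u\in N_v\}}}{|N_v|}\,\Big|\,S_v\Big],\qquad r_v=\sum_uw_{vu}=\bP(N_v\ne\emptyset\mid S_v).
\]
Given the signals, the expected penalty differs from $\sum_uw_{vu}(x^u-x^v)^2$ by terms that do not involve $x^v$. Such terms do not affect open-loop best responses. Therefore Proposition \ref{prop:nash} and Lemma \ref{lem:basic} apply. We write $V(t)$ for the variance of the root in \eqref{eq:stat}.

\subsection{Discussion about the Long-Time Variance}
We need the following result of Kesten \cite{Kes}.

\begin{lemma}\label{lem:kesten}
If $\xi_1,\xi_2,\dots$ are i.i.d.\ with values in $[1,\infty)$ and infinite mean, then $\limsup_{k\to\infty}\xi_{k+1}/(\xi_1+\dots+\xi_k)=\infty$ almost surely.
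\end{lemma}
\begin{proof}
A short proof is included in Appendix \ref{app:kesten}.
\end{proof}

\begin{theorem}\label{thm:tree}
Consider the tree game with $M\ge2$ and any law of the signals.

\noindent\emph{(a)} Let $0\le\gamma<1$ and $a=(1-\gamma)/4$. If $\bE[r^{-a}]<\infty$, then $V(t)=O(t^\gamma)$ a.s. Otherwise $\limsup_{t\to\infty}V(t)/t^\gamma=\infty$ a.s.

\noindent\emph{(b)} For $m\ge1$, we have $\sup_t\bE\,\mathbb E|X_t^0|^{2m}<\infty$ if and only if $\bE[r^{-m/2}]<\infty$.
\end{theorem}
\begin{proof}
If $\bP(r=0)>0$, then by following edges of positive weight from the root we a.s.\ reach an absorbing vertex. Both statements then follow from Lemma \ref{lem:basic}(c). Assume from now on that $r>0$ a.s.

We have $\tau_v=1/r_v$. The probability $h_v$ is the product of the transition probabilities $w_{uu'}/r_u$ along the path from $0$ to $v$. It depends only on the signals of the strict ancestors of $v$, so it is independent of $\tau_v$. All $M$ links of a vertex are present with positive probability, so all $M$ weights are positive with positive probability. Hence
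\[
b:=\bE\sum_u(w_{0u}/r_0)^2<1 .
\]

\emph{Sufficiency in (a).} Let $\chi_n=-\log h_v$, where $v$ is the vertex of depth $n$ visited by $Z$. Under the joint law of the signals and the walk, $(\chi_n)$ has i.i.d.\ nonnegative increments and $\bE\sE[e^{-\chi_n}]=b^n$. The expected number of $n$ for which $\chi_n$ lies in a given interval of length one is therefore at most $\sum_n\bE\sP(\chi_n\le1)\le e/(1-b)$. For $x>0$ it follows that
\[
\bE\sum_v\min(1,h_v^2x^2)=x\,\bE\sE\sum_{n\ge0}e^{-|\chi_n-\log x|}\lesssim x .
\]
By independence, $\bE\sum_v\min(1,h_v^2\tau_v^{2a})\lesssim\bE[r^{-a}]<\infty$, and so $\sum_vh_v^2\tau_v^{2a}<\infty$ a.s. Since $\min(t,\tau_v^{1/2})\le t^\gamma\tau_v^{2a}$, Lemma \ref{lem:basic}(a) gives $V(t)=O(t^\gamma)$.

\emph{Necessity in (a).} Reveal the signals one vertex at a time, starting with $v_1=0$. Among the unrevealed children of revealed vertices, let $v_k$ be one with the largest $h_v$, using a fixed rule for ties. There are at most $Mk$ candidates and their values of $h_v$ sum to $1$, so $h_{v_k}\ge1/(Mk)$. The vertex $v_k$ is determined by the signals already revealed. Hence the variables $\xi_k=\tau_{v_k}^a$ are i.i.d.\ copies of $r^{-a}$.

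Suppose that $\bE[r^{-a}]=\infty$. By Lemma \ref{lem:kesten}, there is a.s.\ a subsequence along which $\xi_k/k\to\infty$ and
\[
\sum_{i<k}\tau_{v_i}\le\Big(\sum_{i<k}\xi_i\Big)^{1/a}\le\tau_{v_k}.
\]
Let $I$ be the path from $0$ to $v_k$, which is contained in $\{v_1,\dots,v_k\}$. Holding times are independent of the vertices visited, so $\sE[\zeta_I\mid H_{v_k}<\zeta_I]=\sum_{u\in I}\tau_u\le2\tau_{v_k}$ along the subsequence. Lemma \ref{lem:basic}(b) with $t_k^2=8\tau_{v_k}$ then gives
\[
V(t_k)/t_k^\gamma\gtrsim k^{-2}\tau_{v_k}^{(1-\gamma)/2}=(\xi_k/k)^2\longrightarrow\infty .
\]

\emph{Part (b).} Lemma \ref{lem:basic}(b) with $I=\{0\}$ and $t^2=4\tau_0$ gives $V(\infty)\gtrsim r_0^{-1/2}$, which proves necessity. Conversely, the sum of $h_v^2$ over the vertices of depth $n$ is at most $1$ and has mean $b^n$. Its norm in $L^m(\bP)$ is therefore at most $b^{n/m}$. By Lemma \ref{lem:basic}(a) and Minkowski's inequality, applied at each depth conditionally on the signals at smaller depths,
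\[
\|V(\infty)\|_m\lesssim\sum_{n\ge0}b^{n/m}\,\|r^{-1/2}\|_m .\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:concl}
We determined which i.i.d.\ public signals about the links keep the variance bounded in the infinite-horizon limit of the open-loop equilibria of \cite{FFI2}. The answer is a moment condition on the posterior weights, of order $4/3$ on chains and $1/4$ on branching trees. For the unconditional variance the orders are $3/2$ and $1/2$. Beyond these thresholds we identified the upper growth exponent of the variance given the signals. We have not determined its lower envelope or the limit law of the rescaled state. Private signals and closed-loop equilibria are also left open.

\appendix
\section{Appendix}\label{app}

\subsection{Proof of Proposition \ref{prop:nash}}\label{app:nash}
\emph{The Riccati equation.} The spectrum of $\A$ lies in the disc $|z-1|\le1$. The function
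\[
d_s(z)=\cosh(s\sqrt z)+c\sqrt z\sinh(s\sqrt z)
\]
is entire in $z$, and $d_s(0)=1$. For $z\notin(-\infty,0]$, put $w=\sqrt z$ with $\mathrm{Re}\,w>0$, and $\beta=(1-cw)/(1+cw)$. Then $|\beta|\le1$, and
\[
d_s(z)=\tfrac12(1+cw)e^{sw}(1+\beta e^{-2sw})\neq0\qquad\text{for }s>0,
\]
while $d_0=1$. Thus the functions $F_s=\partial_sd_s/d_s$, $0\le s\le T$, are holomorphic in a common neighborhood of the disc. They satisfy $\partial_sF_s=z-F_s^2$ and $F_0=cz$. By the holomorphic functional calculus, $\Phi_t=F_{T-t}(\A)$ solves \eqref{eq:ric}.

\emph{The equilibrium.} The cost $J^i$ is strictly convex in $\alpha^i$, and $\alpha^i$ affects only $X^i$. So an admissible profile is an equilibrium if and only if $\boldsymbol\alpha=-\mathbf Y$, where
\[
\mathbf Y_t=\mathbb E\Big[c\A\X_T+\int_t^T\A\X_s\,\dd s\,\Big|\,\mathcal F_t\Big]
\]
and $(\mathcal F_t)$ is the Brownian filtration. For any admissible profile, \eqref{eq:ric} and the product rule give
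\[
\mathbf D_t:=\mathbf Y_t-\Phi_t\X_t=\mathbb E\Big[\int_t^T\Phi_s(\Phi_s\X_s+\boldsymbol\alpha_s)\,\dd s\,\Big|\,\mathcal F_t\Big].
\]
All sums converge in $L^2$, because the rows of the matrices are summable and the coordinates are bounded in $L^2$.

The linear equation obtained from $\boldsymbol\alpha=-\Phi\X$ has a unique solution bounded in $L^2$, by Picard iteration. For this solution $\mathbf D=0$, so it is an equilibrium. Conversely, at an equilibrium $\Phi\X+\boldsymbol\alpha=-\mathbf D$. Gronwall's lemma applied to $\sup_i\|D^i_t\|_{L^2}$ then gives $\mathbf D=0$.

\emph{The limit.} Let $\Gamma$ be the boundary of the sector $\{|z|\le3,\ |\arg z|\le2\pi/3\}$. For $0<\delta<1/2$, it encloses the spectrum of $\A+\delta I$, and on $\Gamma$
\[
\|(zI-\A-\delta I)^{-1}\|\le(|z-1-\delta|-1)^{-1}\le6/|z| .
\]
On $\Gamma$ we also have $|e^{-2sw}|\le e^{-s|w|}$. For $s\ge1$, the quantity $|1+\beta e^{-2sw}|$ is bounded below on $\Gamma$: it is close to $2$ when $s|w|$ is small, and it is always at least $1-e^{-s|w|}$. Hence
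\[
|F_s(z)-\sqrt z|=\Big|\frac{2w\beta e^{-2sw}}{1+\beta e^{-2sw}}\Big|\lesssim|w|e^{-s|w|}.
\]
Apply Cauchy's formula to $\A+\delta I$ and let $\delta\downarrow0$. This gives
\[
\|F_s(\A)-\sqrt{\A}\|\lesssim\int_\Gamma|z|^{-1/2}e^{-s|z|^{1/2}}|\dd z|\lesssim1/s .
\]

\subsection{Proof of Proposition \ref{prop:bal}}\label{app:bal}
If $\bP(r=0)>0$, all claims follow from Lemma \ref{lem:basic}(c). Assume that $r>0$ a.s.

\emph{Divergence.} The walk $Z$ is a martingale with $\sE[Z_y^2]\le y$. By Chebyshev's inequality and \eqref{eq:sub}, restricted to $y\le s^2$, we have $\sum_{|j|\le2s}u_j(s)\gtrsim1$. Hence $\sum_ju_j(s)^2\gtrsim1/s$ for $s\ge1$, and $V(\infty)=\infty$.

\emph{Sufficiency.} Let $\tilde Z$ jump at rate $1$ in each direction. Then $Z$ is obtained from $\tilde Z$ by inverting the clock $y(x)=\int_0^x(1/r_{\tilde Z_{x'}})\,\dd x'\ge x$. The law of $\tilde Z_x$ is symmetric and unimodal with variance $2x$, and its atoms are $\lesssim x^{-1/2}$. Thus $\sP(\tilde Z_x=j)\lesssim\min(x^{-1/2},x|j|^{-3})$. By \eqref{eq:sub} and \eqref{eq:eta},
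\[
u_j(s)\lesssim\frac s{r_j}\int_0^\infty(s^2+x)^{-3/2}\,\sP(\tilde Z_x=j)\,\dd x\lesssim\frac{s}{r_j(s^2+j^2)} .
\]
Under the moment condition, (F1) gives $\sum_{|j|\le n}r_j^{-2}=O(n^{1+\gamma})$. Summing over dyadic ranges of $|j|/s$, we get $\sum_ju_j(s)^2=O(s^{\gamma-1})$, as required.

\emph{Necessity.} Let $\Omega_\gamma$ and $\theta$ be as in the proof of Theorem \ref{thm:as}, and suppose that $\bP(\Omega_\gamma)>0$. Take $I=(-2n,2n)$. Then $\sP(H_n<\zeta_I)=2/3$, and \eqref{eq:ruin} gives
\[
g_I(n)=\frac{3n}{4r_n},\qquad\sE[\zeta_I]\le\Sigma_n:=n\sum_{|j|<2n}\frac1{r_j}.
\]
Lemma \ref{lem:basic}(b) with $t^2=8\Sigma_n$ shows that $n/r_n=O(\Sigma_n^\theta)$ on $\Omega_\gamma$.

Step 2 of the proof of Theorem \ref{thm:as} also applies to balanced signals, and here $I_{2n+1}=[-n,n]$. Since $g_I(j)\ge1/(2r_j)$ for every $I\ni j$, \eqref{eq:poly} shows that $\Sigma_n=O(n^\beta)$ on $\Omega_\gamma$ for some $\beta\ge2$. Any such bound gives $1/r_n=O(n^{\beta\theta-1})$ on $\Omega_\gamma$. By (F2), $\bE[r^{-1/(\beta\theta-1)}]<\infty$, and by (F1), $\Sigma_n=O(n^{\max(2,\beta\theta)})$ a.s. After finitely many repetitions we reach $\beta=2$. The moment of $1/r$ obtained at that stage has order $1/(2\theta-1)=2/(1+\gamma)$.

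\subsection{Proof of Theorem \ref{thm:mom}}\label{app:mom}
Let $a=1+m/2$. We must show that $\bE[V(\infty)^m]<\infty$ if and only if \RC{a} or \LC{a} holds.

\medskip
\emph{Sufficiency.} By reflection assume \RC{a}, so that $\bE[\tau_0^a]<\infty$. By Lemma \ref{lem:basic}(a) and \eqref{eq:upper}, $V(\infty)\lesssim1+U$, where
\[
U=\sum_jf_j(\tau_j),\qquad f_j(x)=\min\{x^{1/2},\,x^2(1+|j|)^{-3/2}\}.
\]
For $x\ge1$ we have $\sum_jf_j(x)\lesssim x^{3/2}$. Hence $\bE[U]\lesssim\bE[\tau_0^{3/2}]<\infty$.

For $i<j$, \eqref{eq:tau} gives
\[
\tau_i=\tau_{i,j}+D_{ij}\ell_j\tau_j,\qquad D_{ij}=r_i^{-1}\rho_{i+1}\cdots\rho_{j-1}.
\]
Since $f_i$ is increasing and $f_i(2x)\le4f_i(x)$, we have $f_i(x+y)\le4f_i(x)+4y^{1/2}$. Therefore
\[
\sum_{i\le j}f_i(\tau_i)\le4U_j+4\Delta_j\tau_j^{1/2},\qquad U_j=\sum_{i<j}f_i(\tau_{i,j})\le U,\qquad\Delta_j=1+\sum_{i<j}D_{ij}^{1/2}.
\]
The pair $(U_j,\Delta_j)$ depends only on the sites to the left of $j$, so it is independent of $\tau_j$. By \RC{a} and Minkowski's inequality, $\bE[\Delta_0^{2a}]<\infty$.

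For real $k\in(1,m]$, telescoping gives $U^k\le k\sum_jf_j(\tau_j)\big(\sum_{i\le j}f_i(\tau_i)\big)^{k-1}$. Taking expectations,
\[
\bE[U^k]\lesssim\bE[U]\,\bE[U^{k-1}]+\bE[\Delta_0^{k-1}]\;\bE\Big[\tau_0^{(k-1)/2}\sum_jf_j(\tau_0)\Big]\lesssim\bE[U^{k-1}]+\bE[\tau_0^{1+k/2}].
\]
Starting from an exponent in $(0,1]$ and increasing it by one at a time, we obtain $\bE[U^m]<\infty$.

\medskip
\emph{Necessity.} Suppose that $\bE[V(\infty)^m]<\infty$. Since $m\ge1$,
\begin{equation}\label{eq:summ}
\sum_j\bE[V_j(\infty)^m]<\infty .
\end{equation}
By Theorem \ref{thm:as}, Proposition \ref{prop:bal} and reflection, we may assume \RC{4/3}. Let $e_j$ be the expected time for the walk to pass from $j$ to $j+1$. By \eqref{eq:tau},
\begin{equation}\label{eq:e}
e_j=\sum_{i\le j}r_i^{-1}\rho_{i+1}\cdots\rho_j,\qquad e_{j+1}=r_{j+1}^{-1}+\rho_{j+1}e_j .
\end{equation}
This sequence is stationary and integrable. So for all large $K$, the events
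\[
G_j=\{e_j\le K,\ e_0+\dots+e_j\le Kj\},\qquad j\ge1,
\]
have probability at least $1/2$. The event $G_j$ depends only on the sites $i\le j$. Lemma \ref{lem:basic}(b) with $I=(-\infty,n)$ and $t^2=4\sE[H_n]$ gives
\begin{equation}\label{eq:low}
V_j(\infty)\gtrsim\tau_{j,n}^2\,(e_0+\dots+e_{n-1})^{-3/2},\qquad0\le j<n .
\end{equation}

We first show that $\bE[r^{-a}]<\infty$. On $G_j\cap\{1/r_{j+1}\ge j\}$, we have $e_0+\dots+e_{j+1}\le(2K+1)/r_{j+1}$. Since $\tau_{j+1,j+2}=1/r_{j+1}$, \eqref{eq:low} gives $V_{j+1}(\infty)\gtrsim r_{j+1}^{-1/2}$ on this event. By independence and \eqref{eq:summ},
\[
\bE\big[r^{-m/2}\lfloor1/r\rfloor\big]=\sum_{j\ge1}\bE[r^{-m/2};\,1/r\ge j]<\infty .
\]
Hence $\bE[\rho^a]\le\bE[r^{-a}]<\infty$.

Now suppose, for a contradiction, that $\bE[\rho^a]\ge1$. By continuity, $\bE[\rho^\kappa]=1$ for some $\kappa\in(4/3,a]$. As $\bE[\rho^{4/3}]<1$, the variable $\rho$ is not constant, so Jensen's inequality gives $\bE[\rho^{\kappa-1}]<1$. Let $\tilde{\bP}$ be the law under which the pairs $(r_i,\ell_i)$ are i.i.d., each with density $\rho_i^\kappa$ relative to its original law. Put
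\[
\omega_{j,k}=\sum_{i=1}^k\frac1{r_{j+i}\Pi_{j,i}} .
\]
Since $\rho^{\kappa-1}/r\le r^{-\kappa}$,
\[
\tilde{\bE}[\omega_{0,\infty}]=\bE[\rho^{\kappa-1}/r]\sum_{i\ge1}\bE[\rho^{\kappa-1}]^{i-1}<\infty .
\]
In particular $\Pi_{0,k}\to\infty$ $\tilde{\bP}$-a.s. We take $K$ so large that also $\tilde{\bP}(\omega_{0,\infty}\le K)>0$.

Fix $j\ge1$ and let $\nu=\min\{k\ge1:\Pi_{j,k}\ge j\}$. Consider the event $G_j\cap\{\nu<\infty,\ \omega_{j,\nu}\le K\}$. On it, \eqref{eq:e} gives
\[
e_{j+k}=\Pi_{j,k}(e_j+\omega_{j,k})\le2K\,\Pi_{j,k},\qquad1\le k\le\nu .
\]
Put $n=j+\nu+1$ and $\Lambda=\sum_{k=0}^\nu\Pi_{j,k}\ge j$. Then $e_0+\dots+e_{n-1}\le3K\Lambda$ and $\tau_{j,n}\ge\Lambda$. So \eqref{eq:low} gives $V_j(\infty)\gtrsim\Lambda^{1/2}\ge\Pi_{j,\nu}^{1/2}$ on this event.

Let $x_j$ be the first term of the sequence $(\Pi_{0,k})_{k\ge1}$ that is at least $j$. We use the independence of $G_j$ from the sites $i>j$, shift $j$ to $0$, and change measure at the stopping time $\nu$. Since $m/2-\kappa\ge-1$, this gives
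\[
\bE[V_j(\infty)^m]\gtrsim\tilde{\bE}\big[x_j^{m/2-\kappa};\,\omega_{0,\infty}\le K\big]\ge\tilde{\bE}\big[x_j^{-1};\,\omega_{0,\infty}\le K\big].
\]
The sequence $(x_j)$ is nondecreasing, and for $i=\lfloor x_j\rfloor\ge j$ we have $x_i=x_j\le2i$. Thus $1/x_i$ is nonincreasing and $i/x_i$ does not tend to $0$. It follows that $\sum_i1/x_i=\infty$ $\tilde{\bP}$-a.s., which contradicts \eqref{eq:summ}. Hence \RC{a} holds.

\subsection{Proof of Lemma \ref{lem:kesten}}\label{app:kesten}
We use the truncated mean, as in Erickson \cite{Eri}. Let $\Sigma_k=\xi_1+\dots+\xi_k$ and $\mu(y)=\bE[\xi_1\wedge y]$. Taking expectations in $y\le\sum_{k\ge0}(\xi_{k+1}\wedge y)\mathbf 1_{\{\Sigma_k\le y\}}$ gives $\sum_{k\ge0}\bP(\Sigma_k\le y)\ge y/\mu(y)$. Fix $K\ge1$ and let $E_k=\{\xi_{k+1}\ge K\Sigma_k\}$. Then
\[
\sum_{k\ge0}\bP(E_k)\ge K^{-1}\,\bE[\xi_1/\mu(\xi_1)] .
\]
Both $\mu(y)$ and $y/\mu(y)$ are nondecreasing, so $(\xi_1\wedge y)/\mu(y)\le\xi_1/\mu(\xi_1)$. The left side has mean $1$ and tends to $0$ as $y\to\infty$. By dominated convergence, $\xi_1/\mu(\xi_1)$ cannot be integrable. Hence $\sum_k\bP(E_k)=\infty$.

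For $k<l$ we have $\bP(E_k\cap E_l)\le\bP(E_k)\bP(E_{l-k-1})$. By the Kochen--Stone lemma, infinitely many $E_k$ occur with positive probability. By the Hewitt--Savage zero-one law, that probability is $1$. Since $K$ is arbitrary, the lemma follows.

\begin{thebibliography}{99}
\bibitem{ACOT} D. Acemoglu, V. M. Carvalho, A. Ozdaglar and A. Tahbaz-Salehi. The network origins of aggregate fluctuations. \emph{Econometrica} 80 (2012), 1977--2016.
\bibitem{BB} E. M. Bertin and J.-P. Bouchaud. Sub-diffusion and localization in the one dimensional trap model. arXiv:cond-mat/0210521.
\bibitem{Boc} S. Bochner. Diffusion equation and stochastic processes. \emph{Proc. Natl. Acad. Sci. USA} 35 (1949), 368--370.
\bibitem{CFS} R. Carmona, J.-P. Fouque and L.-H. Sun. Mean field games and systemic risk. \emph{Commun. Math. Sci.} 13 (2015), 911--933.
\bibitem{CR} M. Cirant and D. F. Redaelli. On the unimportance of distant players in sparse stochastic differential network games. arXiv:2604.27157.
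\bibitem{Del} F. Delarue. Mean field games: a toy model on an Erd\H{o}s--R\'enyi graph. \emph{ESAIM Proc. Surveys} 60 (2017), 1--26.
\bibitem{Eri} K. B. Erickson. The strong law of large numbers when the mean is undefined. \emph{Trans. Amer. Math. Soc.} 185 (1973), 371--381.
\bibitem{FFI1} Y. Feng, J.-P. Fouque and T. Ichiba. Linear-quadratic stochastic differential games on directed chain networks. arXiv:2003.08840.
\bibitem{FFI2} Y. Feng, J.-P. Fouque and T. Ichiba. Linear-quadratic stochastic differential games on random directed networks. arXiv:2011.04279.
\bibitem{Kes} H. Kesten. Solution to advanced problem 5716. \emph{Amer. Math. Monthly} 78 (1971).
\bibitem{KKS} H. Kesten, M. V. Kozlov and F. Spitzer. A limit law for random walk in a random environment. \emph{Compositio Math.} 30 (1975), 145--168.
\bibitem{LS} D. Lacker and A. Soret. A case study on stochastic games on large graphs in mean field and sparse regimes. \emph{Math. Oper. Res.} 47 (2022), 1530--1565.
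\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007), 229--260.
\bibitem{Mon} C. Monthus. Localization properties of the anomalous diffusion phase $x\sim t^\mu$ in the directed trap model and in the Sinai diffusion with bias. arXiv:cond-mat/0212212.
\bibitem{NT} E. Neuman and S. Tuschmann. Stochastic games on large sparse graphs. arXiv:2602.15557.
\bibitem{Sol} F. Solomon. Random walks in a random environment. \emph{Ann. Probab.} 3 (1975), 1--31.
\end{thebibliography}

\end{document}
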